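# Thinned Forest: Optimal generalization rates for graph neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covering arguments bound the generalization error of message-passing graph neural networks (MPNNs) without counting their parameters. The known bounds of this kind require a sample that grows with the order of the graphs, require one that is doubly exponential in the inverse accuracy, or give no explicit rate. We prove that Lipschitz MPNNs of arbitrary width, trained on $N$ graphs of arbitrary order, generalize at rate $O(1/\sqrt{\log N})$. This holds for real-valued attributes and for mean, order-normalized, and bounded-degree sum aggregation. For the order-normalized MPNNs studied by Vasileiou et al. (2024), we determine the optimal rate up to a constant factor at every depth. We also prove two-sided bounds on the covering number of the Tree distance, and we show that no fixed covering of the set of graphs yields the optimal rate at depth two or more.

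## 1 Introduction

Message-passing graph neural networks (MPNNs) (Scarselli et al., 2009; Gilmer et al., 2017) are the standard models for learning from molecules, networks, and other relational data. Their ability to tell graphs apart matches that of the 1-dimensional Weisfeiler–Leman algorithm (1-WL) (Morris et al., 2019; Xu et al., 2019). Much less is known about how many examples they need in order to generalize.

Vasileiou et al. (2024) approach this question by covering the set of graphs with small balls in a pseudo-metric and applying the robustness theorem of Xu and Mannor (2012). Their central result concerns order-normalized MPNNs trained on $N$ graphs of order $n$. For each $k\in\mathbb N$, with probability at least $1-\delta$, it bounds the generalization error by

$$
L_\ell L_{\mathsf{FNN}}\,\bar\gamma^{\leftarrow}\!\Big(\frac{8k}{n^2}\Big)+M\sqrt{\frac{4\log(2)\,m_n/(k+1)+2\log(1/\delta)}{N}}. \tag{1}
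$$

Here $L_\ell$ and $L_{\mathsf{FNN}}$ are Lipschitz constants, $M$ bounds the loss, $\bar\gamma^{\leftarrow}$ is a non-explicit modulus of continuity, and $m_n$ counts the 1-WL classes of $n$-order graphs. The quantity $m_n/(k+1)$ bounds a covering number for the Tree distance, and they ask whether this bound is tight. The Tree distance never exceeds $n^2$, and $m_n=2^{(1/2-o(1))n^2}$ (Babai et al., 1980). Hence (1) is informative only when $N\ge 2^{(1/2-o(1))n^2}$.

The best explicit rate we know of that is uniform in the order and obtained without counting parameters is $(\log\log N)^{-1/2}$ (Levie, 2023; Rauchwerger and Levie, 2025). It corresponds to $\exp\exp(O(\varepsilon^{-2}))$ samples for error $\varepsilon$.

**Present work** We cover the features that a single network can produce, which form a much thinner set than the graphs themselves. Our contributions are as follows.

1. We bound the covering number of the Tree distance from both sides (Theorem 2). In particular, its logarithm has order $n^2$ only up to radius about $n^{3/2}$.
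2. We prove a generalization bound of order $1/\sqrt{\log N}$, independent of order and width, for attributed graphs and all three aggregation schemes of Vasileiou et al. (Theorem 5). Thus $\exp(O(\varepsilon^{-2}))$ samples suffice.
3. In the setting of (1), we show that the optimal order-independent rate for $L$ layers is
$$
\rho_L(N):=\frac{1}{\sqrt{\log N}\;\log^{(L)}N\;\prod_{j=3}^{L}\sqrt{\log^{(j)}N}}, \tag{2}
$$
where $\log^{(j)}$ is the $j$-fold iterated logarithm (Theorems 6 and 7). The lower bound applies to every learning algorithm and every order $n\ge C\log N$.
4. We show that, for $L\ge3$, robustness with respect to a fixed partition of the graphs cannot give a rate better than $(\log\log N)^{-1/2-o(1)}$, whichever pseudo-metric is used (Proposition 8).

*In short, the sample complexity of Lipschitz MPNNs is singly exponential in the inverse accuracy, although the covering numbers used to bound it so far are doubly exponential.*

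### 1.1 Related work

We review the closest results and the origins of our tools.

**Generalization abilities of MPNNs** Garg et al. (2020) and Liao et al. (2021) give norm-based bounds for specific parametric architectures. Morris et al. (2023) relate the VC dimension to the number of 1-WL classes. For arbitrary Lipschitz layers, Levie (2023) covers the space of graphon-signals in the cut distance by $\exp\exp(O(\varepsilon^{-2}))$ balls. Rauchwerger and Levie (2025) extend this to vector-valued signals and readouts. Rauchwerger et al. (2024) and Amran et al. (2026) use coarser pseudo-metrics, the latter also for sparse graphs, and obtain finite but non-explicit covering numbers. Kozdoba and Mannor (2026) prove upper and lower bounds for a single aggregation step on weighted multisets. Levin and Chandrasekaran (2026) and Tahmasebi and Weber (2026) study transfer from small to large inputs, which is a different problem from ours.

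**Graph (pseudo-)distances** The Tree distance is due to Böker (2021), and Böker et al. (2023) connect it to MPNNs. The upper bound in Theorem 2 is a routine consequence of the cut decomposition of Frieze and Kannan (1999), so our contribution there is the lower bound. Its closest relative is the exponential lower bound for weak regularity partitions by Conlon and Fox (2012).

**Entropy of convex hulls** Covering numbers of convex hulls in Hilbert space were studied by Dudley (1987), Carl (1997), and Carl et al. (1999), and with Gaussian processes by Li and Linde (2000). The exponent $3/2$ in $\rho_1$ is the classical one for the convex hull of a Lipschitz curve. The stability of Gaussian averages under convex hulls and contractions is a standard tool for neural networks (Bartlett and Mendelson, 2002; Barron and Klusowski, 2019). Those works apply it to a class of functions on a fixed sample, whereas we apply it to one network on all inputs. We also use Maurey's sampling argument (Pisier, 1981).

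## 2 Background

**Basic notations** We write $[n]:=\{1,\dots,n\}$ and $x_+:=\max\{x,0\}$. Logarithms are natural, and $\log^{(0)}x:=x$. The norm $\|\cdot\|$ and all Lipschitz constants are Euclidean. The vectors $e_i$ form the standard basis, and $\mathbf 1$ is the all-ones vector.

The constants $c,C,N_0>0$, and all thresholds implied by the word "large", depend only on the parameters $L,\Lambda,q$ introduced below. We write $a\asymp b$ if $cb\le a\le Cb$.

**Graphs** Let $\mathcal G_n$ be the set of simple graphs on $[n]$, and let $A(G)$ be the adjacency matrix of $G$. The *cut norm* of an $n\times n$ matrix is $\|E\|_\square:=\max_{S,T\subseteq[n]}|\sum_{u\in S,v\in T}E_{uv}|$.

### 2.1 Covering numbers and Gaussian width

For a pseudo-metric space $(\mathcal X,d)$, the *covering number* $\mathcal N(\mathcal X,d,\varepsilon)$ is the least size of an *$\varepsilon$-cover*, i.e., a subset within distance $\varepsilon$ of every point. The *Tree distance* is the pseudo-metric on $\mathcal G_n$ given by

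$$
\delta^{\mathcal T}_\square(G,H):=\min_{S\text{ doubly stochastic}}\|A(G)S-SA(H)\|_\square .
$$

The *Gaussian width* of a non-empty bounded set $K\subset\mathbb R^d$ is $w(K):=\mathbb E\sup_{x\in K}\langle g,x\rangle$, where $g$ is a standard Gaussian vector.

**Lemma 1** (Standard; see Vershynin, 2018, Chapters 4, 5, and 7).

1. The width is monotone and translation invariant. Moreover, $w(\operatorname{conv}K)=w(K)$ and $w(K+K')=w(K\times K')=w(K)+w(K')$.
2. (Sudakov–Fernique) If $\varphi$ is $\Lambda$-Lipschitz, then $w(\varphi(K))\le\Lambda w(K)$.
3. (Sudakov) For $m>0$, the set $K$ can be partitioned into at most $e^m$ sets of diameter at most $Cw(K)/\sqrt m$, with $C$ absolute.
4. (Gaussian concentration) If $K_1,\dots,K_J$ lie in the ball of radius $r$ about $0$, then $w(\bigcup_jK_j)\le\max_jw(K_j)+r\sqrt{2\log J}$.
5. A $k$-dimensional ball of radius $r$ has width at most $r\sqrt k$ and an $\varepsilon$-cover of size at most $(1+2r/\varepsilon)^k$.

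### 2.2 Machine learning on graphs and MPNNs

**Message-passing graph neural networks** Let $X$ be a subset of the unit ball of $\mathbb R^d$. Let $\mathcal X$ be a set of graphs, of any orders, with vertex attributes $x_v\in X$. Each $G\in\mathcal X$ comes with a non-negative *aggregation matrix* $P(G)$ whose row sums are at most $q\ge1$. An $L$-layer MPNN computes $h_v^{(0)}:=\varphi_0(x_v)$ and

$$
h_v^{(t)}:=\varphi_t\Big(h_v^{(t-1)},\sum_uP(G)_{vu}h_u^{(t-1)}\Big),\qquad h(G):=\varphi_{L+1}\Big(\frac1{|V(G)|}\sum_vh_v^{(L)}\Big)\in\mathbb R,
$$

where $t\in[L]$ and $h_v^{(t)}\in\mathbb R^{d_t}$. For $\Lambda\ge1$, the class $\mathsf{MPNN}_{L,\Lambda}(\mathcal X)$ consists of all such networks in which every $\varphi_t$ is $\Lambda$-Lipschitz and satisfies $\|\varphi_t(0)\|\le\Lambda$. The widths $d_t$ are unrestricted.

Mean aggregation has $q=1$, and sum aggregation has $q$ equal to the maximum degree. Weight matrices of bounded spectral norm are absorbed into $\varphi_t$.

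**Order-normalized MPNNs** The class $\mathsf{MPNN}^{\mathrm{ord}}_{L,\Lambda}$ acts on unlabeled graphs of all orders. It is the special case with $X=\{0\}$, $q=1$, and

$$
h_v^{(t)}:=\varphi_t\Big(\frac1{|V(G)|}\sum_{u\in N(v)}h_u^{(t-1)}\Big).
$$

This is the architecture in (1), with the readout and the final feed-forward network merged into $\varphi_{L+1}$. A bound on the offsets is also needed for the equicontinuity behind (1), because rescaling the initial feature has the same effect as increasing the Lipschitz constant of $\varphi_1$.

**Supervised learning on graphs** A sample $\mathcal S$ consists of $N\ge2$ independent draws $(G,y)$ from a distribution $\mu$. The loss $\ell(z,y)$ is $L_\ell$-Lipschitz in $z$ and lies in $[0,M]$ on the outputs of the class. We write $\ell_{\mathrm{exp}}(h)$ and $\ell_{\mathrm{emp}}(h)$ for the means of $\ell(h(G),y)$ under $\mu$ and over $\mathcal S$. Our bounds share the lower-order term

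$$
r(N,\delta):=N^{-1/5}+\sqrt{\log(2/\delta)/N},\qquad\delta\in(0,1).
$$

## 3 Covering numbers of the Tree distance

We begin with the quantity on which (1) rests. All proofs are in the appendix.

**Theorem 2.** There are absolute constants $c,C,\varepsilon_0,n_0>0$ such that, for $n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$,

$$
c\min\big\{n^2,\ n\varepsilon^{-2},\ e^{c\varepsilon^{-2}}\big\}\le\log\mathcal N(\mathcal G_n,\delta^{\mathcal T}_\square,\varepsilon n^2)\le C\min\big\{n^2,\ n\varepsilon^{-2},\ e^{C\varepsilon^{-2}}\big\}.
$$

At radius $4k$, the logarithm of the covering number is therefore of order $n^2$ for $k\le n^{3/2}$. It is of order $n^5/k^2$ for $n^{3/2}\le k\le cn^2/\sqrt{\log n}$. Hence the estimate $m_n/(k+1)$ is far from tight once $k/n^{3/2}\to\infty$.

On the other hand, for fixed $\varepsilon$ and large $n$, the covering number is $\exp\exp(\Theta(\varepsilon^{-2}))$. On this scale, the Tree distance gains nothing over the cut distance.

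## 4 Gaussian width framework

Fix a network. Let $I_0:=X$. For $t\in[L+1]$, let $I_t$ be the set of all arguments at which $\varphi_t$ is evaluated, over all graphs and vertices. Put $U_t:=\varphi_t(I_t)\cup\{0\}$. Aggregation forms convex combinations and updates are Lipschitz, so the Gaussian width of these sets stays bounded.

**Lemma 3.** For every network in either class and $0\le t\le L+1$, the sets $I_t$ and $U_t$ have width at most $C(1+w(X))$. They lie in the ball of radius $B$ about $0$, where $B$ depends only on $L,\Lambda,q$.

These sets depend on the network, which in turn depends on the sample. The next result removes this dependence. Up to rotations, a network is nearly determined by its values on small covers of the sets $I_t$.

**Proposition 4.** Let $\mathcal H$ be either class, and let $\varepsilon\ge1/N$. Suppose that, for every network in $\mathcal H$, each of $I_0,\dots,I_{L+1}$ has an $\varepsilon$-cover of size at most $N^{1/4}$. Then, with probability at least $1-\delta$, all $h\in\mathcal H$ satisfy

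$$
|\ell_{\mathrm{exp}}(h)-\ell_{\mathrm{emp}}(h)|\le CL_\ell\,\varepsilon+CM\,r(N,\delta).
$$

## 5 Fine-grained generalization analysis of MPNNs

We first treat general aggregation and then determine the exact rate in the setting of (1).

### 5.1 Attributed graphs and general aggregation

**Theorem 5.** For every distribution $\mu$, with probability at least $1-\delta$, all $h\in\mathsf{MPNN}_{L,\Lambda}(\mathcal X)$ satisfy

$$
|\ell_{\mathrm{exp}}(h)-\ell_{\mathrm{emp}}(h)|\le CL_\ell\,\frac{1+w(X)}{\sqrt{\log N}}+CM\,r(N,\delta).
$$

We always have $w(X)\le\sqrt d$, and $w(X)\le\sqrt{2\log d}$ for one-hot labels. For mean and order-normalized aggregation, no bound on the degrees is required.

### 5.2 The optimal rate for order-normalized MPNNs

The first three rates in (2) are

$$
\rho_1=\frac1{(\log N)^{3/2}},\qquad\rho_2=\frac1{\sqrt{\log N}\,\log\log N},\qquad\rho_3=\frac1{\sqrt{\log N}\,(\log\log\log N)^{3/2}}.
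$$

**Theorem 6.** Let $L\ge1$ and $N\ge N_0$. For every distribution $\mu$, with probability at least $1-\delta$, all $h\in\mathsf{MPNN}^{\mathrm{ord}}_{L,\Lambda}$ satisfy

$$
|\ell_{\mathrm{exp}}(h)-\ell_{\mathrm{emp}}(h)|\le CL_\ell\,\rho_L(N)+CM\,r(N,\delta).
$$

The next result shows that this rate cannot be improved.

**Theorem 7.** Let $L\ge1$, $N\ge N_0$, and $n\ge C\log N$. Let the labels be $\pm1$, and let $\ell(z,y)$ be the cross-entropy loss $\log(1+e^{-yz})$ or the absolute error $|z-y|$.

1. There is a distribution on $\mathcal G_n\times\{\pm1\}$ such that, for every sample of size $N$, some $h\in\mathsf{MPNN}^{\mathrm{ord}}_{L,1}$ has $\ell_{\mathrm{exp}}(h)-\ell_{\mathrm{emp}}(h)\ge c\rho_L(N)$.
2. For every learning algorithm $\mathcal S\mapsto h_{\mathcal S}$, whose output need not be an MPNN, there is a distribution on $\mathcal G_n\times\{\pm1\}$ with
$$
\mathbb E\,\ell_{\mathrm{exp}}(h_{\mathcal S})-\inf_{h\in\mathsf{MPNN}^{\mathrm{ord}}_{L,1}}\ell_{\mathrm{exp}}(h)\ge c\rho_L(N).
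$$

By Theorem 6, approximate empirical risk minimization has excess risk $O(\rho_L(N))$. Hence $\rho_L$ is both the rate of uniform convergence and the minimax rate. All maps in the proof of Theorem 7 are continuous and piecewise linear, so they are computed by ReLU networks.

### 5.3 Limits of the robustness framework

The bound of Xu and Mannor for a partition into $K$ cells is the oscillation of the loss on a cell plus a term of order $\sqrt{K/N}$. It is trivial unless $K\le N$.

**Proposition 8.** Let $L\ge2$, $N\ge N_0$, and $n\ge C\log N$. For every partition of $\mathcal G_n$ into at most $N$ cells, there are graphs $G,H$ in a common cell and $h\in\mathsf{MPNN}^{\mathrm{ord}}_{L,1}$ with

$$
|h(G)-h(H)|\ge c\,\rho_L(N)\sqrt{\log N/\log\log N}.
$$

The right-hand side has order $(\log\log N)^{-3/2}$ for $L=2$ and equals $(\log\log N)^{-1/2-o(1)}$ for $L\ge3$. Thus no partition chosen in advance for the whole class can recover Theorem 5 or Theorem 6.

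## 6 Limitations, possible road maps, and future work

Our rates are worst-case and logarithmic, and our constants grow with $L$. By Theorem 7, a faster rate requires further assumptions on the data or the networks, such as a bound on the width.

When $n$ is fixed and $N$ greatly exceeds $m_n$, counting 1-WL classes gives the better rate $\sqrt{m_n/N}$. We do not determine the optimal rate for orders between about $\sqrt{\log N}$ and $\log N$.

For $L\ge3$, Theorem 7 shows that the dependence on $N$ in Theorem 5 is optimal for general aggregation, up to a factor $(\log\log\log N)^{3/2}$. We do not claim optimality for sum or mean aggregation separately. Finally, our proofs rely on Euclidean Lipschitz constants and linear aggregation, so maximum aggregation and attention remain open.

## 7 Conclusion

We bounded the generalization error of Lipschitz MPNNs through the Gaussian width of their feature sets. This removes one exponential from the known order-independent sample complexity and gives the exact rate for order-normalized MPNNs. *Their worst-case generalization is governed by the geometry that a single network induces on graphs, which is far smaller than the geometry induced by all networks together.*

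## A A layered family of graphs

All three lower bounds use the same construction. We first record an elementary fact.

**Observation.** Let $\chi_1,\dots,\chi_J\colon\mathbb R^k\to[0,\infty)$ be 1-Lipschitz, with at most one of them positive at each point. Then $(\chi_j)_{j\in[J]}$ and $\sum_j\chi_j$ are 1-Lipschitz.

Indeed, suppose that $\chi_i(z)>0$ and $\chi_j(z')>0$ with $i\ne j$. By connectedness, all the functions vanish at some point of the segment $[z,z']$. Hence $\chi_i(z)+\chi_j(z')\le\|z-z'\|$. The other cases are immediate.

**Lemma 9.** Let $k\ge32$ and $J\le e^{k/20}$. There are words $\xi_1,\dots,\xi_J\in\{\pm1\}^k$ and a piecewise linear map $\Phi\colon\mathbb R^k\to\mathbb R^J$ such that

$$
\Phi\big(\tfrac12(\mathbf 1\pm\xi_i)\big)=\tfrac{\sqrt k}8e_i\quad\text{for }i\in[J],\qquad\Phi=0\quad\text{on }[0,\tfrac12]^k.
$$

Both $\Phi$ and the sum of its coordinates are 1-Lipschitz.

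*Proof.* Choose the words independently and uniformly. We require $|\langle\xi_i,\mathbf 1\rangle|\le k/2$ and $|\langle\xi_i,\xi_j\rangle|\le k/2$ for $i\ne j$. By Hoeffding's inequality, some requirement fails with probability at most $2J^2e^{-k/8}\le2e^{-k/40}<1$. So suitable words exist.

For $p\in\mathbb R^k$, let $\bar p$ be $p-\frac12\mathbf 1$ with each coordinate clipped to $[-\frac12,\frac12]$. Define

$$
\Phi(p)_i:=k^{-1/2}\big(|\langle\xi_i,\bar p\rangle|-\tfrac38k\big)_+ .
$$

Each coordinate is 1-Lipschitz. For $i\ne j$,

$$
|\langle\xi_i,\bar p\rangle|+|\langle\xi_j,\bar p\rangle|\le\tfrac12\max_\pm\|\xi_i\pm\xi_j\|_1\le\tfrac34k .
$$

Thus at most one coordinate is positive, and the observation applies. For $p=\frac12(\mathbf 1\pm\xi_i)$ we have $|\langle\xi_i,\bar p\rangle|=k/2$. For $p\in[0,\frac12]^k$ we have $|\langle\xi_i,\bar p\rangle|\le3k/8$, since $\xi_i$ has at most $3k/4$ entries of either sign. ∎

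**Parameters** Fix powers of two $k_1,\dots,k_L\ge32$ and an integer $Q\ge16$, with $Q=16$ if $L=1$. Put $J_t:=k_t$ for $t<L$ and $J_L:=Qk_L$. We assume

$$
J_{t+1}\le e^{k_t/20}\quad(1\le t<L),\qquad n\ge16(L+8)\max_tk_t. \tag{3}
$$

For $t<L$, let $\xi^t_1,\dots,\xi^t_{J_{t+1}}\in\{\pm1\}^{k_t}$ and $\Phi_t$ be given by Lemma 9. Let $b$ be the largest multiple of $16\max_tk_t$ with $(L+8)b\le n$. Then $\alpha:=b/n\ge1/(2L+16)$.

**Vertices** Split $[n]$ into a block $V_0$ of size $8b$, blocks $V_1,\dots,V_L$ of size $b$, and a remainder of isolated vertices. For $t\ge1$, split $V_t$ into $k_t$ *classes* of equal size. Within $V_0$, and within each class, give half of the vertices the sign $+1$ and the other half the sign $-1$.

**Edges** Each $x\in[Q]^{k_L}$ defines a graph $G_x\in\mathcal G_n$. The vertices in class $j$ of $V_t$ have *type* $j$ if $t<L$, and type $(j-1)Q+x_j$ if $t=L$. There are two kinds of edges.

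- A vertex of $V_1$ with type $i$ and sign $\sigma$ is joined to the first $3b+ib/J_1$ vertices of sign $\sigma$ in $V_0$.
- For $1\le t<L$, a vertex of $V_{t+1}$ with type $i$ and sign $\sigma$ is joined to all vertices in those classes $j$ of $V_t$ for which $(\xi^t_i)_j=\sigma$.

For $1\le t<L$, each vertex of $V_t$ is then adjacent to exactly half of every class of $V_{t+1}$. Each vertex of $V_0$ is adjacent to at most half of every class of $V_1$.

Let $p^t_v\in[0,1]^{k_t}$ list the fractions of the classes of $V_t$ that are adjacent to $v$. If $v\in V_{t+1}$ has type $i$ and sign $\sigma$, then $p_v^t=\frac12(\mathbf 1+\sigma\xi_i^t)$. For all other vertices, $p_v^t\in[0,\frac12]^{k_t}$. We obtain two properties.

**(P1)** A vertex of $V_1$ with type $i$ has degree $b_0+ib/J_1$, where $b_0=3b$ if $L=1$ and $b_0=7b/2$ otherwise. Every other vertex has degree at most $2b$.

**(P2)** For $1\le t<L$, we have $\Phi_t(p_v^t)=\frac{\sqrt{k_t}}8e_i$ if $v\in V_{t+1}$ has type $i$, and $\Phi_t(p_v^t)=0$ if $v\notin V_{t+1}$.

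The next lemma shows that a single network reads off all types.

**Lemma 10.** Let $a_1:=\alpha/(2J_1)$ and $a_{t+1}:=\alpha a_t/(8\sqrt{k_t})$. There are 1-Lipschitz piecewise linear maps $\varphi_1,\dots,\varphi_L$, vanishing at $0$ and independent of $x$, with the following property. On every $G_x$, the order-normalized network with initial feature $1$ computes $h_v^{(t)}=a_te_i$ if $v\in V_t$ has type $i$, and $h_v^{(t)}=0$ if $v\notin V_t$.

*Proof.* Let $\varphi_1(s)_i:=(a_1-|s-(b_0+ib/J_1)/n|)_+$ for $i\in[J_1]$. The centers are $2a_1$ apart, so the observation and (P1) settle the case $t=1$.

Given the claim for $t<L$, the next aggregate at $v$ is $\lambda p_v^t$, where $\lambda:=\alpha a_t/k_t$. By (P2), the map $\varphi_{t+1}(z):=\lambda\Phi_t(z/\lambda)$ has the required properties. ∎

**A code** At most $2^{k_L}Q^{k_L/2}$ strings differ from a given one in fewer than $k_L/2$ positions. A greedy choice therefore gives a set $\mathcal C\subseteq[Q]^{k_L}$ whose members pairwise differ in at least $k_L/2$ positions, with

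$$
|\mathcal C|\ge(\sqrt Q/2)^{k_L}\ge Q^{k_L/4}. \tag{4}
$$

## B Missing proofs from Section 3

We use Grothendieck's inequality (Vershynin, 2018, Theorem 3.5.1) in the following form. For every real matrix $E$ and vectors $y_u,z_v$ of norm at most one,

$$
\Big|\sum_{u,v}E_{uv}\langle y_u,z_v\rangle\Big|\le2\max_{s,s'\in\{\pm1\}^n}|s^\top Es'|\le8\|E\|_\square. \tag{5}
$$

Below, a single subscript on a matrix denotes a row.

**Lemma 11.** Let $A,A'$ be $n\times n$ adjacency matrices, let $S$ be doubly stochastic, and put $\tau:=\|AS-SA'\|_\square/n^2$. Let the columns of $F\in\{0,1\}^{n\times k}$ be the indicators of disjoint sets of size at most $n/k$. Put $Y:=AF/n$ and $Y':=A'F/n$. If the pair $(u,v)$ is drawn with probability $S_{uv}/n$, then

$$
\mathbb E\|Y_u-Y'_v\|^2\le\frac{16\tau}{\sqrt k}+\frac4k\Pr[F_u\ne F_v].
$$

*Proof.* Let $\eta:=\Pr[F_u\ne F_v]$. With the entrywise inner product, the left-hand side equals

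$$
\tfrac1n\langle Y,Y-SY'\rangle+\tfrac1n\langle Y',Y'-S^\top Y\rangle .
$$

For the first summand, write

$$
Y-SY'=\tfrac1nA(F-SF)+\tfrac1n(AS-SA')F.
$$

The absolute values of the entries of $F-SF$ sum to at most $\sum_{u,v}S_{uv}\|F_u-F_v\|_1\le2\eta n$. Hence every row of $\frac1nA(F-SF)$ has 1-norm at most $2\eta$. The entries of $Y$ lie in $[0,1/k]$, so this part contributes at most $2\eta/k$.

The other part contributes $n^{-2}\sum_{u,v}(AS-SA')_{uv}\langle Y_u,F_v\rangle$. Since $\|Y_u\|\le k^{-1/2}$ and $\|F_v\|\le1$, this is at most $8\tau/\sqrt k$ by (5).

The second summand obeys the same bound, because $A'S^\top-S^\top A=-(AS-SA')^\top$. ∎

*Proof of Theorem 2.* **Lower bound.** Use Appendix A with $L=3$. Let $k_2\le n/176$ be a large power of two, and choose the other parameters as follows:

- $k_1$ is the least power of two that is at least $20\log k_2$;
- $k_3$ is the largest power of two that is at most $\min\{e^{k_2/40},n/176\}$;
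- $Q:=\lfloor e^{k_2/40}\rfloor$.

Then (3) holds. Take distinct $x,x'\in\mathcal C$. Let $A,A'$ be the adjacency matrices of $G_x,G_{x'}$, and let $S$ attain their Tree distance $\tau n^2$. For $t=1,2$, let $F^t$ be the indicator matrix of the classes of $V_t$, and put $\eta_t:=\Pr[F^t_u\ne F^t_v]$. We apply Lemma 11 and Markov's inequality three times.

First take $F=\mathbf 1$. If $F^1_u\ne F^1_v$, then the normalized degrees of $u$ in $G_x$ and of $v$ in $G_{x'}$ differ by at least $\alpha/k_1$, by (P1). Hence $\eta_1\le C\tau k_1^2$.

Next take $F=F^1$, so that $Y_u=\alpha p^1_u/k_1$, and likewise for $Y'_v$ in $G_{x'}$. If $F^2_u\ne F^2_v$, then (P2) and the Lipschitz property of $\Phi_1$ give $\|Y_u-Y'_v\|\ge\alpha/(8\sqrt{k_1})$. Hence $\eta_2\le C(\tau\sqrt{k_1}+\eta_1)$.

Finally take $F=F^2$. With probability at least $\alpha/2$, the vertex $u$ lies in a class $j$ of $V_3$ with $x_j\ne x'_j$. Its type then does not occur in the block $V_3$ of $G_{x'}$. By (P2), $\|Y_u-Y'_v\|\ge\alpha/(8\sqrt{k_2})$ for every $v$. Hence $\alpha/2\le C(\tau\sqrt{k_2}+\eta_2)$.

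Since $k_1^2\le C\sqrt{k_2}$, these estimates give $\tau\ge c_0/\sqrt{k_2}$ for an absolute constant $c_0>0$.

Now let $k_2$ be the largest power of two that is at most $\min\{c_0^2/(9\varepsilon^2),n/176\}$. It is large if $\varepsilon_0$ is small and $n_0$ is large. The graphs $G_x$, $x\in\mathcal C$, are pairwise at distance at least $3\varepsilon n^2$, so a ball of radius $\varepsilon n^2$ contains at most one of them. By (4), $\log|\mathcal C|\ge ck_2\min\{n,e^{k_2/40}\}$, which gives the lower bound.

**Upper bound.** Counting all graphs gives the bound $n^2$. For the other two bounds we follow Frieze and Kannan (1999). Put $\eta:=\varepsilon/6$ and $s:=\lfloor\eta^{-2}\rfloor$.

Start from $E=A(G)$. As long as the entries of $E$ on some rectangle $S\times T$ have a sum exceeding $\eta n^2$ in absolute value, subtract $\pm\eta\mathbf 1_S\mathbf 1_T^\top$ with the sign of that sum. Each step lowers $\sum E_{uv}^2$ by more than $\eta^2n^2$, so there are at most $s$ steps. Allowing empty sets, we obtain

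$$
D=\eta\sum_{j=1}^s\sigma_j\mathbf 1_{S_j}\mathbf 1_{T_j}^\top,\qquad\sigma_j\in\{\pm1\},\qquad\|A(G)-D\|_\square\le\eta n^2 .
$$

There are at most $(2\cdot4^n)^s$ such matrices, and graphs sharing one are within Tree distance $2\eta n^2$. This gives the bound $Cn\varepsilon^{-2}$.

Each vertex has one of $4^s$ membership patterns in the sets $S_j,T_j$. Record the signs $\sigma_j$ and the number of vertices with each pattern, rounded down to a multiple of $\eta^2n/4^s$. There are at most $2^s(4^s\eta^{-2}+1)^{4^s}\le\exp(e^{C\varepsilon^{-2}})$ records.

If two graphs have the same record, some permutation matches the patterns of all but $\eta^2n$ vertices. After this permutation, their matrices $D$ differ in at most $2\eta^2n^2$ entries, each by at most $2/\eta$. Their Tree distance is therefore at most $2\eta n^2+4\eta n^2=\varepsilon n^2$. ∎

## C Missing proofs from Section 4

*Proof of Lemma 3.* Since $0\in U_t$, we have $I_{t+1}\subseteq U_t\times q\operatorname{conv}U_t$ for a general layer. For an order-normalized layer and for the readout, we have $I_{t+1}\subseteq\operatorname{conv}U_t$. Together with $\|\varphi_t(z)\|\le\Lambda(1+\|z\|)$, this bounds all norms by induction. By Lemma 1,

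$$
w(U_t)\le\Lambda w(I_t)+B\sqrt{2\log2},\qquad w(I_{t+1})\le(1+q)\,w(U_t).
$$

A second induction, starting from $I_0=X$, bounds the widths. ∎

*Proof of Proposition 4.* Let $J:=\lfloor N^{1/4}\rfloor$. For each network, choose $\varepsilon$-covers $z_{t,1},\dots,z_{t,J}$ of the sets $I_t$, with repetitions allowed. Use the same cover of $I_0=X$ for all networks.

*Encoding a network.* For $0\le t\le L$, mark in $\mathbb R^{d_t}$ the vectors $\varphi_t(z_{t,j})$ and the one or two components of each $z_{t+1,j}$. These are at most $3J$ vectors, each of norm at most $B$.

We may append zero coordinates to $\mathbb R^{d_t}$ and rotate it, adjusting $\varphi_t$ and $\varphi_{t+1}$ accordingly. Aggregation is linear, so this changes neither the computed function nor the Lipschitz constants. We may thus assume that the marked vectors lie in the span of the first $3J$ coordinates.

Round each marked vector to a fixed $\varepsilon$-cover of the ball of radius $B$ in $\mathbb R^{3J}$. Round each $\varphi_{L+1}(z_{L+1,j})$ to a fixed $\varepsilon$-cover of $[-B,B]$. The indexed list of rounded values is the *signature* of the network. By Lemma 1(5), the number $T$ of signatures satisfies

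$$
\log T\le CJ^2\log(1+2B/\varepsilon)\le C\sqrt N\log N.
$$

*Comparing networks.* Let $(\varphi_t)$ and $(\varphi_t')$ have the same signature, and pad them with zeros to equal widths. Then

$$
\|z_{t,j}-z'_{t,j}\|\le3\varepsilon,\qquad\|\varphi_t(z_{t,j})-\varphi_t'(z'_{t,j})\|\le2\varepsilon.
$$

For $z\in I_t$ and arbitrary $z'$, choose $j$ with $\|z-z_{t,j}\|\le\varepsilon$. The triangle inequality gives

$$
\|\varphi_t(z)-\varphi_t'(z')\|\le\Lambda\varepsilon+2\varepsilon+\Lambda(\|z-z'\|+4\varepsilon)\le\Lambda\|z-z'\|+7\Lambda\varepsilon .
$$

Let $\Delta_t$ be the supremum, over all graphs and vertices, of the distance between the outputs of layer $t$ in the two networks. Then $\Delta_0\le7\Lambda\varepsilon$ and $\Delta_{t+1}\le\Lambda(1+q)\Delta_t+7\Lambda\varepsilon$. Hence $|h(G)-h'(G)|\le C\varepsilon$ for every graph $G$.

*Concentration.* Fix one network for each signature, independently of the sample. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, each of them has generalization error at most

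$$
M\sqrt{\log(2T/\delta)/(2N)}\le CM\,r(N,\delta).
$$

Replacing a network by its representative changes each of $\ell_{\mathrm{exp}}$ and $\ell_{\mathrm{emp}}$ by at most $CL_\ell\varepsilon$. ∎

## D Missing proofs from Section 5

*Proof of Theorem 5.* Apply Lemma 3 and Lemma 1(3) with $m=\frac14\log N$. The hypothesis of Proposition 4 then holds with $\varepsilon=C(1+w(X))/\sqrt{\log N}$. ∎

### D.1 The upper bound for order-normalized MPNNs

To gain the iterated logarithms, we localize the width. For $m\ge0$, define

$$
\omega(K,m):=\inf\{\theta\mid K\text{ is covered by at most }e^m\text{ sets of width at most }\theta\}.
$$

This quantity is non-decreasing in $K$ and non-increasing in $m$.

**Lemma 12.** The following hold for non-empty bounded sets.

1. $\omega(K+K',m+m')\le\omega(K,m)+\omega(K',m')$. In particular, $\omega(K+K',m)\le\omega(K,m)+w(K')$.
2. If $m>0$ and $\theta>\omega(K,m)$, then $K$ has a partition into at most $e^{2m}$ cells of width at most $\theta$ and diameter at most $C\theta/\sqrt m$.
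3. If $m\ge2$ and $K$ lies in a ball of radius $B$ and dimension at most $\sqrt m$, then $\omega(K,m)\le C/m$.
4. If $m\ge2$, and $\varphi$ is $\Lambda$-Lipschitz with $\|\varphi\|\le B$ on $K$, then
$$
\omega\big(\operatorname{conv}(\varphi(K)\cup\{0\}),m\big)\le C\,\omega\big(K,\tfrac14\log m\big)+C/m .
$$

*Proof.* For (1), add the covering sets in pairs. For (2), make the covering sets disjoint and apply Lemma 1(3) to each.

For (3), Lemma 1(5) covers the ball by at most $e^m$ balls of radius $3Be^{-\sqrt m}$ in the same subspace. Each has width at most $3Bm^{1/4}e^{-\sqrt m}\le C/m$.

For (4), let $p:=\frac14\log m$ and $\theta>\omega(K,p)$. Take the at most $\sqrt m$ cells $D_i$ given by (2), and pick points $y_i\in D_i$. The set $R:=\bigcup_i(\varphi(D_i)-\varphi(y_i))$ contains $0$. By Lemma 1(2) and Lemma 1(4),

$$
w(R)\le\Lambda\theta+\frac{C\Lambda\theta}{\sqrt p}\sqrt{4p}\le C\theta .
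$$

The convex hull in question lies in $\operatorname{conv}(\{\varphi(y_i)\}_i\cup\{0\})+\operatorname{conv}R$. Now apply (1) and (3). ∎

Fix a network in $\mathsf{MPNN}^{\mathrm{ord}}_{L,\Lambda}$. No constant below depends on this choice. For vectors $y_1,\dots,y_s$, define the zonotope

$$
Z(y_1,\dots,y_s):=\Big\{\frac1s\sum_{i=1}^sc_iy_i\ \Big|\ c\in[0,1]^s\Big\}.
$$

Let $Z_t(G)$ be the zonotope of the features $(h_v^{(t)})_{v\in V(G)}$, and let $K_t:=\bigcup_GZ_t(G)$. Then $I_{t+1}\subseteq K_t$ for $0\le t\le L$, and $h_v^{(t+1)}\in\varphi_{t+1}(Z_t(G))$ for $t<L$.

Define $\beta_1(m):=1/m$ and $\beta_{t+1}(m):=\beta_t(\log m)/\sqrt{\log m}$. Explicitly,

$$
\beta_t(m)=\frac1{\log^{(t-1)}m\,\prod_{j=1}^{t-1}\sqrt{\log^{(j)}m}} .
$$

For large $m$, we have $1/m\le\beta_t(m)\le\beta_{t+1}(m)$, and $\beta_t(m')\asymp\beta_t(m)$ whenever $m'\asymp m$. Moreover,

$$
\rho_1(N)=\frac{\beta_1(\log N)}{\sqrt{\log N}},\qquad\rho_L(N)=\frac{\beta_{L-1}(\log\log N)}{\sqrt{\log N}}\quad(L\ge2). \tag{6}
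$$

We begin with the first layer, whose features lie on a curve.

**Lemma 13.** For large $m$ and $t\in\{0,1\}$, we have $\omega(K_t,m)\le C/m$.

*Proof.* The set $K_0$ is a segment, so Lemma 12(3) applies to it.

The curve $f(s):=\varphi_1(s\,\varphi_0(0))$, $s\in[0,1]$, is $\Lambda^2$-Lipschitz and hence absolutely continuous. In an $n$-order graph, $h_v^{(1)}=f(s_v)$ with $s_v:=\deg(v)/n$. For $c\in[0,1]^n$,

$$
\frac1n\sum_vc_vf(s_v)=\Big(\frac1n\sum_vc_v\Big)f(0)+\int_0^1F(s)f'(s)\,ds,\qquad F(s):=\frac1n\sum_{v:\,s_v>s}c_v .
$$

The first term ranges over a segment, and $F$ is a monotone function from $[0,1]$ to $[0,1]$. Such functions can be covered by $e^{m/2}$ balls of radius $C/m$ in $L^2[0,1]$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). The map $F\mapsto\int Ff'$ sends a ball of radius $\eta$ to a set of width

$$
\eta\,\mathbb E\Big(\int_0^1\langle g,f'(s)\rangle^2ds\Big)^{1/2}\le\eta\Lambda^2 .
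$$

Parts (1) and (3) of Lemma 12 finish the proof. ∎

Next we bound the zonotopes of a single graph.

**Lemma 14.** For large $m$, every graph $G$, and $t\in[L]$, we have $\omega(Z_t(G),m)\le C\beta_t(m)$.

*Proof.* The case $t=1$ follows from Lemma 13. Assume the claim for $t<L$, and let $p:=\frac14\log m$. By Lemma 12(2), the set $Z_t(G)$ splits into at most $\sqrt m$ cells of diameter at most $C\beta_t(p)/\sqrt p\le C\beta_{t+1}(m)$.

Applying $\varphi_{t+1}$, we can write $h_v^{(t+1)}=y_v+y'_v$. Here the $y_v$ take at most $\sqrt m$ values, each of norm at most $B$, and $\|y'_v\|\le C\beta_{t+1}(m)$. Thus

$$
Z_{t+1}(G)\subseteq Z((y_v)_v)+Z((y'_v)_v).
$$

Lemma 12(3) applies to the first summand. The second has width $|V(G)|^{-1}\sum_v\mathbb E\langle g,y'_v\rangle_+\le C\beta_{t+1}(m)$. Lemma 12(1) completes the induction. ∎

To pass to all graphs, we group them by their zonotopes using Maurey's argument.

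**Lemma 15.** For $t\in[L]$ and $s\in\mathbb N$, the set of all graphs splits into at most $e^{s^2}$ groups such that, within a group, any two sets $Z_t(G)$ are at Hausdorff distance at most $C/\sqrt s$.

*Proof.* The support function of $Z(y_1,\dots,y_s)$ is $z\mapsto\frac1s\sum_i\langle z,y_i\rangle_+$. The Hausdorff distance of two compact convex sets is the largest absolute difference of their support functions on the unit ball.

Let $y_1,\dots,y_s$ be the layer-$t$ features of $s$ independent uniform vertices of $G$, and let $\sigma_i$ be independent uniform signs. By symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), the expected distance between $Z_t(G)$ and $Z(y_1,\dots,y_s)$ is at most

$$
\frac2s\,\mathbb E\sup_{\|z\|\le1}\Big|\sum_i\sigma_i\langle z,y_i\rangle_+\Big|\le\frac4s\,\mathbb E\Big\|\sum_i\sigma_iy_i\Big\|\le\frac{4B}{\sqrt s}.
$$

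Fix an outcome that achieves this bound. By Lemma 3 and Lemma 1(3), the set $U_t$ has a $C/\sqrt s$-cover of size at most $e^s$, which does not depend on $G$. Rounding each $y_i$ to this cover moves the zonotope by at most $C/\sqrt s$. Group the graphs by the rounded $s$-tuple. ∎

**Lemma 16.** For large $m$ and $2\le t\le L$, we have $\omega(K_t,m)\le C\beta_{t-1}(\log m)$.

*Proof.* Apply Lemma 15 to layer $t-1$ with $s:=\lfloor\sqrt{m/2}\rfloor$. This gives at most $e^{m/2}$ groups, with Hausdorff distances at most $\eta:=Cm^{-1/4}$ inside each. Fix a group $\Gamma$ and a graph $G_0\in\Gamma$, and let $Y:=\bigcup_{G\in\Gamma}Z_{t-1}(G)$.

Put $m':=m^{1/4}$, take $\theta>\omega(K_{t-1},m')$, and partition $K_{t-1}$ as in Lemma 12(2). For each cell $D$ that meets $Y$, choose $z_D\in Z_{t-1}(G_0)$ within distance $\eta$ of some point of $D$. Then

$$
Y\subseteq Z_{t-1}(G_0)+R,\qquad R:=\bigcup_D(D-z_D).
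$$

By Lemma 1(4),

$$
w(R)\le\theta+\Big(\eta+\frac{C\theta}{\sqrt{m'}}\Big)\sqrt{4m'}\le C(\theta+m^{-1/8}).
$$

Hence Lemma 12(1) and Lemma 14 give

$$
\omega\big(Y,\tfrac14\log\tfrac m2\big)\le C\big(\beta_{t-1}(\log m)+\theta+m^{-1/8}\big).
$$

Every $Z_t(G)$ with $G\in\Gamma$ lies in $\operatorname{conv}(\varphi_t(Y)\cup\{0\})$. Apply Lemma 12(4) with $m/2$ in place of $m$, and take the union over the at most $e^{m/2}$ groups. We obtain

$$
\omega(K_t,m)\le C\big(\beta_{t-1}(\log m)+\omega(K_{t-1},m^{1/4})+m^{-1/8}\big).
$$

For $t=2$, the middle term is at most $Cm^{-1/4}$ by Lemma 13. For $t\ge3$, induction bounds it by $C\beta_{t-2}(\frac14\log m)\le C\beta_{t-1}(\log m)$. Finally, $m^{-1/8}\le1/\log m\le\beta_{t-1}(\log m)$ for large $m$. ∎

*Proof of Theorem 6.* Let $m:=\frac18\log N$. By Lemmas 13 and 16 and by (6), we have $\omega(K_t,m)\le C\rho_L(N)\sqrt m$ for all $0\le t\le L$. By Lemma 12(2), each $I_{t+1}\subseteq K_t$ has a $C\rho_L(N)$-cover of size at most $e^{2m}=N^{1/4}$. The set $I_0$ is a single point. Proposition 4 gives the claim. ∎

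### D.2 The lower bounds

*Proof of Theorem 7.* We first choose the parameters of Appendix A. If $L=1$, let $Q:=16$ and let $k_1$ be the least power of two that is at least $3\log N$. If $L\ge2$, let $Q:=\lceil\log N\rceil$, and successively take the least powers of two with

$$
k_L\ge\frac{8\log N}{\log\log N},\qquad k_t\ge20\log J_{t+1}\quad(t=L-1,\dots,1).
$$

Then $k_t\asymp\log^{(L+1-t)}N$ for $t<L$. In both cases, (3) holds for $n\ge C\log N$, and (4) gives $|\mathcal C|\ge N^2$. Discard strings until $|\mathcal C|=N^2$.

*Shattering.* Under the network of Lemma 10, the mean of the last features of $G_x$ is

$$
z_x=\frac{\alpha a_L}{k_L}\sum_{j=1}^{k_L}e_{(j-1)Q+x_j}.
$$

All these vectors have the same norm $4\gamma$, where

$$
\gamma:=\frac{\alpha a_L}{4\sqrt{k_L}}\asymp\frac1{k_1\sqrt{k_1\cdots k_L}}\asymp\rho_L(N).
$$

For $L\ge2$, the last step uses $k_{L-1}k_L\asymp\log N$. Distinct $x,x'\in\mathcal C$ satisfy $\langle z_x,z_{x'}\rangle\le\frac12(4\gamma)^2$.

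Given $\sigma\in\{\pm1\}^{\mathcal C}$, let $\varphi_{L+1}(z)$ be the value

$$
\max_{x:\,\sigma_x=1}\frac{\langle z,z_x\rangle}{4\gamma}-3\gamma,
$$

clipped to $[-\gamma,\gamma]$, where an empty maximum is $-\infty$. This map is 1-Lipschitz, and $\gamma\le1$. We obtain $h_\sigma\in\mathsf{MPNN}^{\mathrm{ord}}_{L,1}$ with $h_\sigma(G_x)=\gamma\sigma_x$ for all $x\in\mathcal C$.

Both losses have the form $\phi(yz)$ for a convex function $\phi\ge0$ with

$$
\phi(0)\le1,\qquad\phi(\gamma)\le\phi(0)-\gamma/4,\qquad\phi(-\gamma)-\phi(\gamma)\ge\gamma.
$$

Let $\mu_\sigma$ be the uniform distribution on $\{(G_x,\sigma_x)\mid x\in\mathcal C\}$. A sample contains at most a $1/N$ fraction of these graphs.

*Part 1.* Take $\mu_{\mathbf 1}$, and choose the network that outputs $\gamma$ on the sampled graphs and $-\gamma$ on the others. Its generalization error is at least $(1-1/N)\gamma$.

*Part 2.* Draw $\sigma$ uniformly. Conditionally on the sample and on the randomness of the algorithm, each unseen graph has a uniform label. By convexity, the expected loss on such a graph is at least $\phi(0)$. Hence some $\sigma$ satisfies

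$$
\mathbb E\,\ell_{\mathrm{exp}}(h_{\mathcal S})\ge(1-1/N)\phi(0)\ge\phi(0)-1/N
$$

under $\mu_\sigma$. On the other hand, $\ell_{\mathrm{exp}}(h_\sigma)=\phi(\gamma)\le\phi(0)-\gamma/4$. The difference is at least $\gamma/4-1/N\ge c\rho_L(N)$. ∎

*Proof of Proposition 8.* Two of the $N^2$ graphs in the preceding proof, say $G_x$ and $G_{x'}$, lie in the same cell. Replace $\varphi_L$ by the sum of its coordinates $(j-1)Q+x_j$, $j\in[k_L]$. By the observation in Appendix A, this scalar map is 1-Lipschitz. Let $\varphi_{L+1}$ be the identity.

The resulting network outputs $\alpha a_L$ on $G_x$. On $G_{x'}$ it outputs at most $\alpha a_L/2$, since $x$ and $x'$ agree in at most half of the positions. The difference is at least

$$
\frac{\alpha a_L}2=2\gamma\sqrt{k_L}\ge c\,\rho_L(N)\sqrt{\frac{\log N}{\log\log N}}. \qquad ∎
$$
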